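# On the equivalence between a density model with non-identically distributed observations and its pooled i.i.d. model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent observations with densities $w_1f,\ldots,w_nf$, where the weights are known, are compared with an i.i.d. sample from $\bar wf$, where $\bar w$ is the average weight. We bound the Le Cam distance between the two experiments in terms of the metric entropy of the parameter set and of a number $H$ such that $w_i\le H\bar w$. The weights may be all different and need no regularity. Over Besov balls of smoothness $s$, we prove that the largest squared distance has the exact order $\min\{1,\,Hn^{-2s/(2s+1)},\,n^{(1-2s)/(2s+1)}\}$. Hence asymptotic equivalence holds uniformly over the weights if and only if $s>1/2$ or $H=o(n^{2s/(2s+1)})$.

**Keywords:** Asymptotic equivalence · Besov balls · Biased observations · Le Cam distance · Stratified sampling.

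**Mathematics Subject Classification:** Primary 62B15 · Secondary 62G07.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent random variables in a standard Borel space with a $\sigma$-finite measure $\mu$, and let $X_i$ have the density

$$g_i(x)=w_i(x)f(x). \tag{1}$$

The weights $w_i\ge0$ are known and may depend on $n$. The unknown function $f$ belongs to a set $\mathcal F$ whose elements satisfy, for a constant $A>1$,

$$A^{-1}\le f\le A,\qquad \int w_if\,d\mu=1,\quad i=1,\ldots,n. \tag{2}$$

The second condition only says that the $g_i$ are densities. Call this experiment $\mathcal E_n$.

Chesneau and Hosseinioun (2012) construct wavelet estimators in the model (1). For smoothness $s$, they reach the rate $z_n^{-2s/(2s+1)}$, with $z_n=\sum_i\inf w_i$. They regard (1) as an extension of the biased density model, in which all the weights coincide; for the latter, see Efromovich (2004). We ask when this extension gives a new statistical problem. More precisely, set $\bar w=n^{-1}\sum_iw_i$ and let $\bar{\mathcal E}_n$ consist of $n$ i.i.d. observations with density $\bar wf$, $f\in\mathcal F$. Can each of the two samples be turned into the other without knowing $f$?

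Both likelihoods are proportional to $\prod_if(X_i)$, but this does not settle the matter. Shuffling the observations does not settle it either. If half of the weights are supported by a set and the other half by its complement, the shuffled sample is at total variation distance $1-o(1)$ from the i.i.d. one.

The answer depends on the heterogeneity of the weights, which we measure by a number $H\ge1$ such that

$$w_i\le H\bar w,\qquad i=1,\ldots,n. \tag{3}$$

This always holds with $H=n$. We first show that the Le Cam distance is at most $C\sqrt H\,\varepsilon$, where $\varepsilon$ is the estimation rate given by the entropy of $\mathcal F$. We then determine, with no logarithmic gap, the largest distance allowed by (3) over a Besov ball. The lower bound comes from a decision problem in which the i.i.d. sample does better than a stratified one.

The closest earlier results are of three kinds.

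- **Poissonization.** With a fixed number of distinct weights, one can Poissonize each subsample; see Le Cam (1974), Low and Zhou (2007) and Ray and Schmidt-Hieber (2018). The last paper bounds the cost of Poissonization by $Cn^{-s/(2s+1)}\log n$ for Hölder densities bounded below. This route gives nothing when each weight is used once.
- **Gaussian approximation.** Nussbaum (1996) treats i.i.d. observations, Jähnisch and Nussbaum (2003) treat densities that vary smoothly with $i$, and Brown et al. (2002) treat regression with a random design. Such approximations require a minimal smoothness; see Brown and Zhang (1998). Our first bound requires none, and our weights may vary arbitrarily with $i$.
- **Permutation mixtures.** Han and Niles-Weed (2024) give conditions under which the $\chi^2$ divergence between a shuffled sample and its i.i.d. counterpart stays bounded. This yields contiguity. Here we obtain a vanishing distance, with randomizations other than shuffling.

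From this literature we borrow localization by sample splitting (Nussbaum, 1996), the hiding of artificial observations in an i.i.d. sample (Low and Zhou, 2007; Axelrod et al., 2022), dyadic constructions (Brown et al., 2002) and the comparison of Bayes risks (Brown and Zhang, 1998; Ray and Schmidt-Hieber, 2018). The main new tool is a sequential rejection scheme that runs through the indices in random order.

Notation is fixed in Section 2. Section 3 gives the upper bounds and Section 4 the exact order. All proofs are gathered in Section 5.

## 2. Deficiencies and Besov Balls

Write $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. For experiments $\mathcal E=(P_f)_{f\in\mathcal F}$ and $\mathcal E'=(Q_f)_{f\in\mathcal F}$, the deficiency and the Le Cam distance are

$$\delta(\mathcal E,\mathcal E')=\inf_T\sup_{f\in\mathcal F}\mathrm{TV}(TP_f,Q_f),\qquad \Delta(\mathcal E,\mathcal E')=\max\{\delta(\mathcal E,\mathcal E'),\delta(\mathcal E',\mathcal E)\},$$

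where $T$ ranges over Markov kernels. For losses with values in $[0,1]$, any risk function available in one experiment can be matched in the other up to $\Delta$.

For finite measures, let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The Hellinger distance $h$ does not increase under sub-Markov kernels. We also set $\|g\|^2=\int g^2\bar w\,d\mu$.

Whenever Besov balls appear, $\mu$ is the Lebesgue measure on $[0,1]$. For $s>0$, $p\ge2$ and $q\in[1,\infty]$, let $B^s_{p,q}(M)$ be the ball of radius $M$ in the Besov space $B^s_{p,q}$, which embeds in $B^s_{2,\infty}$. We use three standard facts; see Edmunds and Triebel (1996) and Runst and Sickel (1996).

- **(B1)** For small $\varepsilon$, every subset of $B^s_{p,q}(M)$ has an $\varepsilon$-net in $\mathbb L^2$ with at most $\exp(C\varepsilon^{-1/s})$ points.
- **(B2)** If $s>1/2$, $f\in B^s_{p,q}(M)$ and $A^{-1}\le f\le A$, then $\|\log f\|_{B^s_{2,\infty}}\le C$.
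- **(B3)** If $0<\sigma<\min(s,1)$, the $\mathbb L^2$ distance from $g$ to the functions that are constant on dyadic intervals of length $2^{-j}$ is at most $C2^{-j\sigma}\|g\|_2^{1-\sigma/s}\|g\|_{B^s_{2,\infty}}^{\sigma/s}$.

## 3. Comparison with the Pooled Model

Our first result holds on any sample space.

**THEOREM 3.1** *Assume (2) and (3), with $n\ge2$. Let $\varepsilon\ge n^{-1/2}\log n$ be such that $\mathcal F$ contains an $\varepsilon$-net for $\|\cdot\|$ with at most $\exp(n\varepsilon^2)$ points. Then*

$$\Delta(\mathcal E_n,\bar{\mathcal E}_n)\le C\sqrt H\,\varepsilon,$$

*where $C$ depends only on $A$.*

The constraints in (2) need not restrict the model, even with $n$ different weights. For instance, let $f(x,y)$ be the conditional probability of a binary response $y$ given $x\in[0,1]^d$, and let $w_i(x)$ be the density of the $i$th covariate. The constraints then hold automatically. Over a Hölder ball of any order $s>0$, with $f\ge A^{-1}$, Theorem 3.1 shows that a drifting covariate law can be replaced by its average as soon as $H=o(n^{2s/(2s+d)})$.

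For smoother functions, condition (3) can be dropped.

**THEOREM 3.2** *Assume (2), $A^{-1}\le\bar w\le A$ and $\mathcal F\subseteq B^s_{p,q}(M)$, with $s>1/2$ and $p\ge2$. Then*

$$\Delta(\mathcal E_n,\bar{\mathcal E}_n)\le Cn^{(1-2s)/(4s+2)},$$

*where $C$ depends only on $A,M,s,p,q$.*

Suppose in addition that $\bar w$ and $f$ stay in a Hölder ball of order greater than $1/2$. Then Nussbaum (1996) applies to $\bar wf$, so $\mathcal E_n$ is asymptotically equivalent to the white noise model

$$dY(x)=\sqrt{\bar w(x)f(x)}\,dx+(4n)^{-1/2}dW(x),$$

whatever the individual weights are. The information in the sample is thus governed by $\sum_iw_i$. This sum may equal $n$ everywhere while $z_n=0$.

It matters that the weights are known exactly. If they are known only up to normalization, as in Vardi (1985), a stratified sample does not even identify the masses of the strata.

## 4. On the Exact Order of the Distance over Besov Balls

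Fix $A>1$, $s>0$, $p\in[2,\infty)$, $q\in[1,\infty]$, and a radius $M$ larger than the Besov norm of the constant function $1$. For given weights, take for $\mathcal F$ the set of all $f\in B^s_{p,q}(M)$ satisfying (2). Let $\Delta_n(H)$ be the supremum of $\Delta(\mathcal E_n,\bar{\mathcal E}_n)$ over all weights such that (3) holds, $A^{-1}\le\bar w\le A$ and $\mathcal F\ne\emptyset$.

**THEOREM 4.1** *There are constants $c,C>0$ and $n_0$ such that, for all $n\ge n_0$ and $H\ge2$,*

$$c\le\frac{\Delta_n(H)^2}{\min\left\{1,\ Hn^{-2s/(2s+1)},\ n^{(1-2s)/(2s+1)}\right\}}\le C.$$

*In particular, $\Delta_n(H_n)\to0$ if and only if $s>1/2$ or $H_n=o(n^{2s/(2s+1)})$.*

For $s>1/2$, the distance grows like $\sqrt H$ until $H$ reaches $n^{1/(2s+1)}$, the number of coefficients kept by a rate-optimal linear wavelet estimator. Further heterogeneity does not change its order. For $s\le1/2$, equivalence is lost when $H$ reaches $n^{2s/(2s+1)}$, the number of observations per coefficient.

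The lower bound is proved for $\delta(\mathcal E_n,\bar{\mathcal E}_n)$, with a stratified design for which $\bar w=1$. We do not determine the exact order of the reverse deficiency.

## 5. Proofs

The constants $c,C$ may change from line to line. They never depend on $n$, $H$, $f$ or the weights, and we may assume that $n$ is large. Three published results are used.

- **(F1)** (Kabanov et al., 1986.) If two laws $P,Q$ of a finite sequence have transition kernels $P_k,Q_k$, then $\mathrm{TV}(P,Q)^2\le C\,\mathrm E_P\sum_kh^2(P_k,Q_k)$, with $C$ universal.
- **(F2)** (Hoeffding, 1963, Theorem 4.) A convex function of a sample sum has no larger expectation without replacement than with replacement. In particular, let $1+\xi$ be the mean of $r$ draws without replacement from numbers in $[0,H']$ whose average is $1$. Then

$$\mathrm E\xi^2\le H'/r,\qquad \mathrm E\xi^4\le3(H'/r)^2+(H'/r)^3. \tag{4}$$

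- **(F3)** (Barbour and Hall, 1984.) A sum of independent Bernoulli variables with parameters $p_i$ is within $\max_ip_i$, in total variation, of the Poisson law with the same mean.

### 5.1 Local constructions

Consider a group of $m\le n$ observations, renumbered $1,\ldots,m$, with average weight $\tilde w$. Fix $f_0\in\mathcal F$. The kernels below depend on $f_0$ but not on $f$. Set

$$\nu=\tilde wf_0\,\mu,\qquad u_i=w_i/\tilde w,\qquad \rho=f/f_0,\qquad a=A^2,\qquad t^2=\int(\rho-1)^2d\nu.$$

Then $a^{-1}\le\rho\le a$, $\sum_iu_i=m$ and $\int u_i\,d\nu=\int u_i\rho\,d\nu=1$. We compare

$$P=\bigotimes_{i=1}^mu_i\rho\nu\qquad\text{and}\qquad Q=(\rho\nu)^{\otimes m}.$$

For a set $R$ of indices, let $u_R=|R|^{-1}\sum_{i\in R}u_i$.

The first lemma is the shuffling argument of Axelrod et al. (2022).

**LEMMA 5.1** *Inserting $L$ independent draws from $\nu$ at random positions in a sample with law $(\rho\nu)^{\otimes k}$ gives a law within $Lt\sqrt{a/(k+L)}$ of $(\rho\nu)^{\otimes(k+L)}$ in total variation.*

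**PROOF** Let $\chi=\int(1/\rho-1)^2\rho\,d\nu\le at^2$, and let $S,S'$ be independent uniform $L$-subsets of the $k+L$ positions. One plus the $\chi^2$ divergence equals $\mathrm E(1+\chi)^{|S\cap S'|}$. By (F2), this is at most $\exp\{\chi L^2/(k+L)\}$. Now apply Pinsker's inequality. ■

Let $u,v$ be probability densities with respect to $\nu$. A *move from $u$ to $v$ with slack $\kappa$* is a sub-Markov kernel $T$ such that $T(u\nu)=(1-\kappa)v\nu$. The missing mass is read as a failure. Define

$$\operatorname{cost}(T)=h\big(T(u\rho\nu),\,(1-\kappa)v\rho\nu\big).$$

By contraction and the triangle inequality, the cost of a composition of moves is at most the sum of their costs.

Suppose that $u\rho\nu$ and $v\rho\nu$ are probability measures and that $\kappa\le1/(2a)$. Since $\rho\le a$, an input with law $u\rho\nu$ fails with probability at most $a\kappa\le1/2$. The success probability $\pi$ satisfies $|\sqrt\pi-\sqrt{1-\kappa}|\le\operatorname{cost}(T)$. Therefore

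$$h\big(\text{law of the output given success},\ v\rho\nu\big)\le3\operatorname{cost}(T). \tag{5}$$

Fix a real number $D\in[1,m]$. For integers $D<r\le m$, set

$$\lambda_r=\min(m/r,\,r/D),\qquad \kappa_r=(2a)^{-1}(D/r)^{1/2}\lambda_r^{1/4}.$$

Then $cn^{-1/2}\le\kappa_r\le1/(2a)$ and, for each $\gamma>0$,

$$\sum_r\kappa_r\le C\sqrt{mD},\qquad \sum_rr^{-1}\lambda_r^{-\gamma}\le C_\gamma. \tag{6}$$

**LEMMA 5.2** *For every set $R$ of size $r>D$, let moves from $u_R$ to $1$ and from $1$ to $u_R$ with slack $\kappa_r$ be given. Suppose that their squared costs have expectation at most $c_r$ when $R$ is uniform among the sets of size $r$. Then there are Markov kernels $T,T'$, built from these moves, such that*

$$\mathrm{TV}(TP,Q)+\mathrm{TV}(T'Q,P)\le C\Big(Dt^2+\sum_{D<r\le m}c_r\Big)^{1/2}+Ce^{-\sqrt m}.$$

**PROOF** Let $L=\lceil C_0\sqrt{mD}\rceil$, with $C_0$ large. In both constructions below, the number $F_r$ of failures at step $r$ satisfies $\mathrm E[(3/2)^{F_r}\mid\text{past}]\le1+2a\kappa_r$. By (6) and Markov's inequality,

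$$\mathrm P\Big(D+\sum_rF_r>L\Big)\le e^{-\sqrt m}. \tag{7}$$

*From $P$ to $Q$.* Read the observations in a uniformly random order, and stop when at most $D$ remain. If $R$ is the set of unread indices, the next observation has conditional law $u_R\rho\nu$. Apply to it the move from $u_R$ to $1$, and record the outcome and the index. At each step, $R$ is uniform among the sets of its size.

Compare this process with an ideal one. The ideal process has the same failure probabilities and the same conditional law of the index given the outcome, but its output given success has law $\rho\nu$. By (5) and (F1), applied with the expectation under the actual process, the two processes are within $C(\sum c_r)^{1/2}$ in total variation.

The successful ideal outputs, continued by independent draws from $\rho\nu$, are i.i.d. By (7), the first $(m-L)_+$ actual outputs therefore form an i.i.d. sample from $\rho\nu$, up to an error $C(\sum c_r)^{1/2}+e^{-\sqrt m}$. Lemma 5.1 restores the sample size $m$ at a further cost $C\sqrt D\,t$.

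*From $Q$ to $P$.* First lengthen the sample to size $m+L$ by Lemma 5.1, at a cost $C\sqrt D\,t$. By (7), we may then argue as if the supply of i.i.d. points were unlimited.

Let $R$ be the set of indices not yet filled. If $|R|>D$, feed fresh points to the move from $1$ to $u_R$ until it succeeds, and call the output $X$. If $|R|\le D$, draw $X$ from $u_R\nu$. In both cases, assign $X$ to the index $i\in R$ with probability $u_i(X)/\sum_{l\in R}u_l(X)$.

In the ideal process, $X$ has conditional law $u_R\rho\nu$. Because $\int u_i\rho\,d\nu=1$, the index is then uniform on $R$, and $X$ has law $u_i\rho\nu$ given the index $i$. So the ideal process produces exactly $P$, and its sets $R$ are uniform. Apply (F1) with the expectation under this process. A step with $r>D$ contributes at most $9c_r$, by (5). Every other step contributes at most $\mathrm E\int u_R(\rho-1)^2d\nu=t^2$. ■

We now describe a *basic move* from $u$ to $v$ with slack $\kappa$. Put

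$$v^*=(1-\kappa)v,\qquad b=(v^*-u)_+,\qquad b'=(u-v^*)_+,$$

so that $\int b'd\nu=\kappa+\int b\,d\nu$. Keep the input $x$ with probability $\min\{1,v^*(x)/u(x)\}$. If it is not kept, then with probability $\int b\,d\nu/\int b'd\nu$ output a draw from the law proportional to $b\nu$, and otherwise fail.

This kernel sends $u\nu$ to $v^*\nu$. It sends $u\rho\nu$ to $\{\min(u,v^*)\rho+b\bar\rho\}\nu$, where $\bar\rho=\int b'\rho\,d\nu/\int b'd\nu$. Hence

$$\operatorname{cost}^2\le a\int\frac{b^2}{v^*}(\rho-\bar\rho)^2d\nu. \tag{8}$$

**LEMMA 5.3** *Let $1+\xi$ be a random probability density with respect to $\nu$. Suppose that $|\xi|\le n$ and that $\mathrm E\xi(x)^4\le m_4$ for $x$ outside a fixed set $N$. Let $0<\kappa\le1/2$. The basic moves between $1+\xi$ and $1$, in either direction, satisfy*

$$\mathrm E\operatorname{cost}^2\le C\kappa^{-2}\{m_4t^2+n^4\nu(N)\}.$$

**PROOF** In both directions, $b\le|\xi|\mathbb 1_{\{|\xi|>\kappa\}}$, $b'\le|\xi|+\kappa$, and $v^*\ge1/2$ wherever $b>0$. Moreover, $(\bar\rho-1)^2\le\kappa^{-2}\int b'^2(\rho-1)^2d\nu$. Thus (8) gives

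$$\operatorname{cost}^2\le4a\int b^2(\rho-1)^2d\nu+\frac{4a}{\kappa^2}\iint b(x)^2b'(y)^2(\rho(y)-1)^2\,d\nu(x)\,d\nu(y).$$

For $x,y\notin N$, we have $\mathrm Eb(x)^2\le m_4/\kappa^2$ and

$$\mathrm E[b(x)^2b'(y)^2]\le2\mathrm E[\xi(x)^2\xi(y)^2]+2\kappa^2\mathrm Eb(x)^2\le4m_4.$$

The remaining parts of the two terms are at most $C\kappa^{-2}n^4\nu(N)$. ■

### 5.2 Upper bounds

In Theorem 3.1 we may assume $H\varepsilon^2\le1$, so that $H\le n/\log^2n$. In Theorem 3.2 we set $\varepsilon=Cn^{-s/(2s+1)}$ and use (B1). In both cases, $\mathcal F$ contains an $\varepsilon$-net $\mathcal N$ with at most $\exp(n\varepsilon^2)$ points.

**LEMMA 5.4** *The indices can be split into two groups of size at least $n/3$ so that the average weight $\tilde w$ of each group satisfies $\tilde w\le3\bar w$ and has the following properties.*

1. *Under the assumptions of Theorem 3.1, $\int_{\{\tilde w<\bar w/4\}}\bar w\,d\mu\le n^{-10}$.*
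2. *Under those of Theorem 3.2, $\int_I\tilde w\ge\frac14\int_I\bar w$ for all dyadic intervals $I$ of length at least $n^{-1}\log^2n$.*
3. *There is an $\mathcal N$-valued estimator with $\sup_f\mathrm E\|\hat f-f\|^2\le C\varepsilon^2$. It can be based either on the observations of the group or on at least $n/4$ i.i.d. observations with density $\tilde wf$.*

**PROOF** Assign the indices by independent fair coins. For numbers $y_i\in[0,y]$, Chernoff's inequality shows that a given group receives less than a quarter of $\sum_iy_i$ with probability at most $\exp\{-\sum_iy_i/(16y)\}$.

For property 1, take $y_i=w_i(x)$ and $y=H\bar w(x)$, integrate in $x$, and use Markov's inequality. For property 2, take $y_i=\int_Iw_i\le A$ and use a union bound. Next take $y_i=\int(g-g')^2w_i\,d\mu\le A^3$ for $g,g'\in\mathcal N$. Writing $\|\cdot\|_\sim$ for the norm of $\mathbb L^2(\tilde w\mu)$, a union bound gives

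$$\|g-g'\|^2\le4\|g-g'\|_\sim^2+C\varepsilon^2,\qquad g,g'\in\mathcal N. \tag{9}$$

These conclusions and the size condition hold together with probability tending to one. Fix such a split. The size condition gives $\tilde w\le3\bar w$.

Given $k\ge n/4$ independent observations whose average density is $\tilde wf$, let $\hat f$ minimize $\|g\|_\sim^2-(2/k)\sum_ig(X_i)$ over $\mathcal N$. Choose $f^*\in\mathcal N$ with $\|f^*-f\|\le\varepsilon$. If $\|g-f^*\|_\sim\ge C\varepsilon$, the expected criterion at $g$ exceeds that at $f^*$ by at least $\|g-f^*\|_\sim^2/2$. By Bernstein's inequality, $g$ is then selected with probability at most $\exp(-cn\|g-f^*\|_\sim^2)$. A union bound and (9) give property 3. ■

**PROOF [Theorem 3.1]** Consider one of the groups of Lemma 5.4, and take $D=H$. We have $u_i\le4H$ outside a set of $\nu$-measure at most $Cn^{-10}$. By (4) and Lemma 5.3 with $\xi=u_R-1$, Lemma 5.2 applies with

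$$c_r=C\kappa_r^{-2}(H/r)^2t^2+Cn^{-5}\le CHr^{-1}\lambda_r^{-1/2}t^2+Cn^{-5}.$$

Also, $t\le C\|f-f_0\|$. By (6), the group can be converted to its i.i.d. version, or recovered from it, with error at most $C\sqrt H\|f-f_0\|+Cn^{-2}$.

Take for $f_0$ the estimator computed from the other group. That group is independent of the one being converted and is left untouched. By Lemma 5.4, the resulting error is at most $C\sqrt H\varepsilon$, whether the other group is in its original or its i.i.d. form.

Converting the groups in turn gives $\Delta(\mathcal E_n,\mathcal E_n')\le C\sqrt H\varepsilon$. Here $\mathcal E_n'$ consists of two independent i.i.d. samples, with the group sizes $m_1,m_2$ and with densities $\tilde w_1f,\tilde w_2f$.

In $\bar{\mathcal E}_n$, give a point $x$ the mark $l\in\{1,2\}$ with probability $m_l\tilde w_l(x)/(n\bar w(x))$. This shows that $\bar{\mathcal E}_n$ is exactly equivalent to two such samples with random sizes $m'$ and $n-m'$, where $m'$ is binomial with parameters $n$ and $m_1/n$. Both sizes exceed $n/4$ except with probability $Ce^{-cn}$.

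To pass between the sizes $(m_1,m_2)$ and $(m',n-m')$, shorten one sample and lengthen the other by Lemma 5.1, with $f_0$ estimated from the shortened one. This gives

$$\Delta(\mathcal E_n',\bar{\mathcal E}_n)\le Cn^{-1/2}\varepsilon\,\mathrm E|m'-m_1|+Ce^{-cn}\le C\varepsilon. \tag{10}$$

The triangle inequality ends the proof. ■

**PROOF [Theorem 3.2]** Consider one of the two groups. Take $D=n^{1/(2s+1)}$ and fix $\sigma\in(1/2,\min(s,1))$. Let $J$ be the largest integer with $2^{-J}\ge n^{-1}\log^2n$, and let $\mathcal D_l$ be the dyadic partition of level $l$. By Lemma 5.4, $\nu$ has a bounded density and $\nu(I)\ge c2^{-l}$ for $I\in\mathcal D_l$, $l\le J$.

Apply (B2) and (B3) to $\log\rho=\log f-\log f_0$. Since the exponential is Lipschitz on bounded sets, there are constants $\rho_I$ such that

$$\sum_{I\in\mathcal D_l}\int_I(\rho-\rho_I)^2dx\le\Omega^22^{-2l\sigma},\qquad \Omega=C\|f-f_0\|^{1-\sigma/s}. \tag{11}$$

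Let $R$ be uniform of size $r>D$, and set $u^{(l)}=\mathrm E_\nu[u_R\mid\mathcal D_l]$. On $I\in\mathcal D_l$, this is a sample mean of the numbers $\int_Iu_i\,d\nu/\nu(I)$. These have average $1$ and are at most $C2^l$. So (4) applies to $u^{(l)}-1$ with $H'=C2^l$.

Choose $j$ with $2^j\le D\lambda_r^{1/8}<2^{j+1}$. Then $2^j\le r$ and $j\le J$. We join $1$ and $u_R$, in either direction, through the chain

$$1,\quad u^{(j)},\quad u^{(j+1)},\quad\ldots,\quad u^{(J)},\quad u_R.$$

*Between $1$ and $u^{(j)}$,* use the basic move with slack $\kappa_r$. By Lemma 5.3, its mean squared cost is at most

$$C\kappa_r^{-2}(2^j/r)^2t^2\le CDr^{-1}\lambda_r^{-1/4}t^2.$$

*Between $u^{(l)}$ and $u^{(l+1)}$,* use the basic move with slack $0$ separately in each $I\in\mathcal D_l$. The two densities have the same mass on $I$. If they differ there, $b$ is constant on one half of $I$ and zero on the other, and $\bar\rho$ is the $\nu$-mean of $\rho$ on that other half. Moreover,

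$$b^2/v^*\le8(u^{(l)}-1)^2+8(u^{(l+1)}-1)^2.$$

The two halves have comparable $\nu$-measures. Hence (4), (8) and (11) bound the mean squared cost by $Cr^{-1}2^{l(1-2\sigma)}\Omega^2$.

*Between $u^{(J)}$ and $u_R$,* keep only the interval $I\in\mathcal D_J$ containing the input, and redraw the point from the target density restricted to $I$. This replaces $\rho$ on $I$ by its mean under the source density. By Jensen's inequality, the squared cost is at most

$$C\sum_{I\in\mathcal D_J}\int_I(u_R+u^{(J)})(\rho-\rho_I)^2d\nu.$$

Since $\mathrm Eu_R=\mathrm Eu^{(J)}=1$, its mean is at most $C\Omega^22^{-2J\sigma}$.

We add the costs by Minkowski's inequality. The sum over $l$ is geometric because $\sigma>1/2$. Thus Lemma 5.2 applies with

$$c_r=CDr^{-1}\lambda_r^{-1/4}t^2+C\Omega^2\left\{D^{1-2\sigma}r^{-1}\lambda_r^{-(2\sigma-1)/8}+2^{-2J\sigma}\right\}.$$

By (6) and the bound $n2^{-2J\sigma}\le CD^{1-2\sigma}$, the conversion error is at most

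$$C\sqrt D\,\|f-f_0\|+CD^{1/2-\sigma}\|f-f_0\|^{1-\sigma/s}+Ce^{-\sqrt m}.$$

Estimate $f_0$ from the other group. Since $\varepsilon=CD^{-s}$, Jensen's inequality bounds the expected error by $CD^{1/2-s}$. As in the previous proof, $\Delta(\mathcal E_n,\mathcal E_n')\le CD^{1/2-s}$. The argument for (10) did not use (3), and the theorem follows. ■

### 5.3 Lower bound

**PROOF [Theorem 4.1]** The upper bound follows from (B1) and Theorems 3.1 and 3.2. For the lower bound, we let the statistician choose the strata on which $f$ is to be located. The i.i.d. sample gains by choosing the strata that happened to receive more observations.

*Step 1: weights and prior.* Fix $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$, $\psi(1-x)=-\psi(x)$ and $\tau:=\int\psi^2\ge1-\eta$, where $\eta=1/144$. Then $\int\psi^4-\tau^2\le\eta$.

Let $c_0>0$ be a small constant, and let $G$ be the largest even integer not exceeding

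$$\min\{H,\ c_0n^{1/(2s+1)},\ c_0n^{2s/(2s+1)}\}.$$

Choose an integer $d$ such that $D=Gd$ lies between $2c_0n^{1/(2s+1)}$ and $3c_0n^{1/(2s+1)}$. Set

$$K=n/D,\qquad \delta_0=\sqrt{G/K}.$$

Then $\delta_0^2\le3c_0^2$, and $\delta_0^2$ has the order stated in the theorem. It suffices to prove $\delta(\mathcal E_n,\bar{\mathcal E}_n)\ge c\delta_0$. Below, $\tilde O$ hides powers of $\log n$. Since $K$ grows like a power of $n$, we have $\tilde O(\sqrt G/K)=o(\delta_0)$, uniformly in $H$.

Divide $[0,1]$ into $G$ equal strata, and each stratum into $d$ equal cells. For each stratum, let $\lfloor n/G\rfloor$ of the weights equal $G$ times its indicator. Let the remaining weights, fewer than $G$, equal $1$. Then $\bar w=1$ and (3) holds. Define

$$f_\theta(x)=1+K^{-1/2}\sum_{k=1}^D\theta_k\psi(Dx-k+1),$$

where the $\theta_k$ are independent standard normal variables conditioned on $|\theta_k|\le\log^2n$. For large $n$, every $f_\theta$ satisfies (2). Interpolation between $\mathbb L^p$ and a Sobolev space of order greater than $s$ gives

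$$\|f_\theta-1\|_{B^s_{p,q}}\le CD^sK^{-1/2}\Big(D^{-1}\sum_k|\theta_k|^p\Big)^{1/p}.$$

Here $D^sK^{-1/2}\le(3c_0)^{s+1/2}$. By a moment inequality of high order, the last factor exceeds a fixed constant with probability $O(1/n)$. For small $c_0$, we thus have $f_\theta\in\mathcal F$ with prior probability $1-O(1/n)$.

*Step 2: the posterior.* In both experiments, the $\theta_k$ are independent given the data $X$. The posterior density $\pi_k$ of $\theta_k$ is the same function of the observations in cell $k$.

For an observation $X_i$ in cell $k$, write $\psi_i=\psi(DX_i-k+1)$. Let $N_k$ be the number of such observations. With sums taken over them, set

$$Z_k=K^{-1/2}\sum\psi_i,\qquad J_k=K^{-1}\sum\psi_i^2.$$

Call the cell *regular* if $N_k\le2K$ and each of $|\sum\psi_i|$, $|\sum\psi_i^2-\tau K|$ and $|\sum\psi_i^3|$ is at most $\sqrt K\log n$. With probability $1-O(1/n)$, all $|\theta_k|$ are at most $(\log n)/2$. Bernstein's inequality, applied given $\theta$, then shows that all cells are regular with probability $1-O(1/n)$ in both experiments.

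On a regular cell, uniformly over the support of the prior,

$$\sum\log(1+K^{-1/2}\theta_k\psi_i)=Z_k\theta_k-J_k\theta_k^2/2+\tilde O(1/K).$$

On that support, $\pi_k$ is therefore $1+\tilde O(1/K)$ times the normal density with mean $Z_k/(1+J_k)$ and variance $1/(1+J_k)$. So $\ell_k=\log\pi_k(\theta_k)$ satisfies

$$\ell_k=\frac12\log\frac{1+J_k}{2\pi}-\frac{\zeta_k^2}2+\tilde O(1/K). \tag{12}$$

Given $X$, the variable $\zeta_k$ is supported by an interval of length $\tilde O(1)$ containing $[-\log n,\log n]$. On it, its density is $1+\tilde O(1/K)$ times the standard normal one. Taking expectations,

$$\mathrm E[\ell_k\mid X]=\ell_0+\beta(J_k-\tau)+e_k,\qquad e_k=\tilde O(1/K),$$

where $\ell_0=\frac12\log\{(1+\tau)/(2\pi e)\}$ and $\beta=1/(2+2\tau)$. On irregular cells, put $e_k=0$.

The counts $N_k$ are independent of $\theta$. Given the counts, the $e_k$ are independent, and the law of $e_k$ depends only on $N_k$, in the same way in both experiments. Let $\bar e$ be the mean of $e_k$ when $N_k$ is Poisson with mean $K$.

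For two cells $k\ne l$ of one stratum, apply (F3) to $N_k+N_l$. Given this sum, the split is binomial with parameter $1/2$. Hence $(N_k,N_l)$ is within $2/d$ of two independent Poisson variables with mean $K$, and $\mathrm E[(e_k-\bar e)(e_l-\bar e)]=\tilde O(K^{-2}/d)$. For every stratum $S$, in both experiments, it follows that

$$\mathrm E\Big(\sum_{k\in S}(e_k-\bar e)\Big)^2=\tilde O(d/K^2). \tag{13}$$

*Step 3: the decision problem.* Arrange the strata in $G/2$ pairs. An action selects one stratum from each pair, which gives a set $\Gamma$ of $D/2$ cells, and a probability density $g$ on $\mathbb R^\Gamma$.

Let $W$ be standard normal and $\Lambda=\exp\{D(\ell_0+\bar e)/2+\sqrt D\,W\}$. The payoff is

$$\mathrm E_\Lambda\left[\mathbb 1_{\{g(\theta_\Gamma)>\Lambda\}}-\Lambda\operatorname{vol}\{g>\Lambda\}\right]\in[-1,1].$$

If $V(\mathcal E)$ denotes the optimal Bayes payoff in $\mathcal E$, then

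$$V(\bar{\mathcal E}_n)-V(\mathcal E_n)\le2\delta(\mathcal E_n,\bar{\mathcal E}_n)+O(1/n). \tag{14}$$

Given $\Gamma$, the best $g$ is the posterior density $\pi_\Gamma$, because its level sets are optimal for every value of $\Lambda$. The posterior payoff is then $\mathrm E_\Lambda\int(\pi_\Gamma-\Lambda)_+$. With $W'$ an independent standard exponential variable, this equals

$$\mathrm E\Big[\Phi\Big(D^{-1/2}\sum_{k\in\Gamma}(\ell_k-\ell_0-\bar e)\Big)\,\Big|\,X\Big],\qquad \Phi(x)=\mathrm P(W+D^{-1/2}W'<x).$$

Suppose that all cells are regular. Replace the variables $\ell_k-\mathrm E[\ell_k\mid X]$ one at a time by $(1-W_k^2)/2$, with $W_k$ independent standard normal. Both variables are centered, so only the remainder of a first-order Taylor expansion matters. As a function of the replaced variable $y$, this remainder is $O(y^2/D)$ and its derivative is $O(|y|/D)$. By (12), each replacement changes the payoff by $\tilde O(1/(KD))$.

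Define

$$\Psi(x)=\mathrm E\,\Phi\Big(x+D^{-1/2}\sum_{k\le D/2}\frac{1-W_k^2}2\Big).$$

This function is increasing, $|\Psi'|$ and $|\Psi''|$ are at most $1$, and $\Psi'(0)$ is bounded below by a positive absolute constant. We have shown that the posterior payoff of $\Gamma$ is

$$\Psi\Big(D^{-1/2}\sum_{k\in\Gamma}\{\beta(J_k-\tau)+e_k-\bar e\}\Big)+\tilde O(1/K),$$

uniformly in $\Gamma$.

Set $T_S=\sum_{k\in S}(J_k-\tau)$ and maximize over $\Gamma$. By (13), deleting the terms $e_k-\bar e$ changes the expected maximum by at most $D^{-1/2}G\,\tilde O(\sqrt d/K)=\tilde O(\sqrt G/K)$. In both experiments, therefore,

$$V=\mathrm E\Psi(Y)+o(\delta_0),\qquad Y=\beta D^{-1/2}\sum_{\text{pairs }\{S,S'\}}\max(T_S,T_{S'}).$$

The $T_S$ are centered, with $\mathrm ET_S^2\le d/K$. Hence $\mathrm EY^2\le\delta_0^2$, and Taylor's formula gives

$$V=\Psi(0)+\Psi'(0)\frac{\beta G}{4\sqrt D}\,\mathrm E|T_S-T_{S'}|+O(\delta_0^2)+o(\delta_0), \tag{15}$$

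with an absolute constant in $O(\delta_0^2)$.

*Step 4: comparison.* By the antisymmetry of $\psi$, given the stratum of $X_i$, the variable $\psi_i^2$ has the law of $\psi(U)^2$ with $U$ uniform, whatever $\theta$ is.

In $\mathcal E_n$, this gives $\mathrm{Var}(KT_S)\le\eta Kd+1$, where the term $1$ accounts for the observations with weight $1$. For large $n$,

$$\mathrm E|T_S-T_{S'}|\le3\sqrt{\eta d/K}=\tfrac14\sqrt{d/K}.$$

In $\bar{\mathcal E}_n$, $K(T_S-T_{S'})$ is a sum of $n$ i.i.d. symmetric variables bounded by $1$. Its variance is $v=2Kd\int\psi^4\ge Kd$, and its fourth moment is at most $3v^2+v\le4v^2$. By Hölder's inequality, its first absolute moment is at least $\sqrt v/2$, so

$$\mathrm E|T_S-T_{S'}|\ge\tfrac12\sqrt{d/K}.$$

Inserting both bounds in (15), we obtain

$$V(\bar{\mathcal E}_n)-V(\mathcal E_n)\ge\frac{\beta\Psi'(0)}{16}\,\delta_0-O(\delta_0^2)-o(\delta_0).$$

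For $c_0$ small and $n$ large, this is at least $c\delta_0$. Together with (14), this proves the lower bound. ■
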